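# DEPTH LOWER BOUNDS FOR NEAR-LINEAR-SIZE CONTRACTIONS THAT INVERT RESIDUAL RECTIFIER NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual unit $x+\max(0,Wx+b)$ on $\mathbb R^n$ can be inverted by a contraction whenever $-(W+W^T)<2I$. We determine how far such algorithms can be accelerated by networks of fixed depth $k$ with $o(n^{1+1/k^2})$ neurons. These networks may use any continuous, piecewise $C^1$ activations and any weights, chosen with full knowledge of $W$ and $b$. For every nonsingular $W_0$ satisfying the condition, we construct rotated direct sums of $W_0$ on which the best contraction factor, in Euclidean norms of bounded condition number, tends to $r^k$. Here $r$ is the least norm of a Cayley transform of $I+W_0$. We then consider stacks of $d$ units whose unscaled Cayley transforms have norm at most $1-1/\kappa$, and algorithms with arbitrary memory. For fixed $d$ and $\kappa\to\infty$, linear-size algorithms need depth $(d+o(1))\kappa\log\kappa$ in the worst case to make their output $\frac12$-Lipschitz in a warm start, and this depth suffices.

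*2020 Mathematics Subject Classification.* Primary: 68T07; Secondary: 68Q17, 90C33.

*Key words and phrases.* Invertible residual networks, fixed-point algorithms, contraction factor, depth lower bounds.

## 1. Introduction

The hidden layers of an invertible residual network preserve their input, but recovering that input requires an iterative algorithm. Behrmann et al. [3] use the Picard iteration, which converges when the residual branch is contractive. Wang, An, Liu and Li [17] consider the unit

$$f(x)=x+\max(0,Wx+b),\qquad x\in\mathbb R^n, \tag{1}$$

and invert it under the weaker condition

$$-(W+W^T)<2I. \tag{2}$$

Their algorithm precomputes a pseudo-inverse that depends on $W$, and then uses one layer of rectifiers per step. (Corollary 2 of [17] is printed with a non-strict inequality, but $W=-I$ shows that equality cannot be allowed in general.)

Once such precomputation is permitted, many improvements are conceivable. One could choose better matrices, add neurons, change the activation, keep a memory, or train a separate network for each $W$. In this paper we bound the gain from all of these together. Linear operations are free, and the cost of an algorithm is its number $k$ of successive nonlinear layers. In our lower bounds $k$ is fixed, $n$ is large, and the number of neurons is at most a small multiple of $n^{1+1/k^2}$.

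Our contributions are the following.

i) For each nonsingular $W_0$ satisfying (2), we find the exact worst-case contraction factor on rotated direct sums of $W_0$, in Euclidean norms of bounded condition number (Theorem 4).

ii) We deduce that, in this model, the algorithms of [3, 17] can be accelerated quadratically on contractive units and no further. When $\|I+W\|\le1$ and (2) holds with a given margin, the algorithm of [17] is within a factor two of the optimal worst-case depth (Section 4.1).

iii) For stacks of $d$ units and warm-started algorithms with arbitrary memory, we prove upper and lower bounds on the Lipschitz constant in the warm start. They agree within a factor $2^{d+2}$ for large $k$, and determine the optimal depth to leading order as the margin in (2) vanishes (Theorem 6 and Corollary 7).

**Related work:** The algorithm that attains our bound for one unit is known. It is the modulus method for complementarity problems [2, 15], a form of Peaceman–Rachford splitting [7], which is applied to implicit layers in [19]. Giselsson [4] proves tight rates for the relaxed versions of this splitting, but his examples do not constrain other algorithms. The lower bounds for general fixed-point algorithms in [5, 9] assume that the operator is available only through an oracle, so they do not apply when $W$, $b$ and the activation are known. Depth separations such as [11, 14] allow arbitrary weights. They concern specially built target functions and do not give a contraction rate. For approximating benign functions in value, there are complexity-theoretic barriers to lower bounds [16]. We use the additional information that a contraction provides about derivatives.

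Our main tool adapts the dimension argument of Shoup and Smolensky [12], developed further by Raz [10] and by Kumar and Volk [6]. That argument excludes exact representations. We combine it with the trace inequality behind Welch's bound [18] to exclude even a small constant correlation, which is what makes the rate exact.

**Organization.** Section 2 describes the inverse algorithms under study, and Section 3 proves the correlation bound. Section 4 treats a single residual unit and Section 5 a stack of units. Section 6 concludes.

## 2. Inverse algorithms of residual units

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm. Put $M=I+W$, so that (2) reads $M+M^T>0$. For $\alpha>0$ let

$$A=\alpha I+M,\qquad T(\alpha,W)=(\alpha I-M)A^{-1}.$$

Since

$$\|(\alpha I\pm M)x\|^2=\alpha^2\|x\|^2+\|Mx\|^2\pm2\alpha x^TMx, \tag{3}$$

the Cayley transform $T(\alpha,W)$ has norm less than one. This norm tends to one as $\alpha\to0$ or $\alpha\to\infty$, so we may define

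$$r(W)=\min_{\alpha>0}\|T(\alpha,W)\|<1.$$

### 2.1. The modulus inverse algorithm

Let $u=c-x$ and $v=c-b-Mx$. The equation $f(x)=c$ holds exactly when $u,v\ge0$ and $u^Tv=0$, that is, when $\alpha u+v=|\alpha u-v|$. This gives the following classical algorithm.

1) Choose any $x_0$;

2) for $k=1,2,\dots$, do

$$x_k=A^{-1}\Big((\alpha+1)c-b-\big|(\alpha-1)c+b-(\alpha I-M)x_{k-1}\big|\Big). \tag{4}$$

Each step contracts the norm $\|Ax\|$ by the factor $\|T(\alpha,W)\|$. In particular, $f$ is bijective. Since $|y|=2\max(0,y)-y$, the factor $r(W)^k$ is achieved with $k$ layers of $n$ rectifiers.

### 2.2. Networks as inverse algorithms

A *network of depth $k$ and size $N$* has $N$ neurons arranged in at most $k$ layers. Each neuron applies its own activation to an affine function of the input and of the outputs of all earlier layers. The output of the network is an affine function of the input and of all neuron outputs. The weights are unrestricted. An activation may be any continuous function that agrees, at each point, with one of finitely many $C^1$ functions on $\mathbb R$. Rectifiers, sigmoids and squares are allowed, and hence so are products.

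Let $f$ be a residual unit satisfying (2), or a composition of such units. Let $\Phi:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ be a network. We consider two guarantees.

**(a)** $\Phi$ is a *fixed-point inverse with factor $\rho$* in the norm $\|Bx\|$ if $m=n$ and, for all $x,x',c$,

$$\Phi(f^{-1}(c),c)=f^{-1}(c),\qquad \|B(\Phi(x,c)-\Phi(x',c))\|\le\rho\|B(x-x')\|.$$

Here $B$ is nonsingular, and the condition number of the norm is $\|B\|\|B^{-1}\|$.

**(b)** $\Phi$ is a *warm-start inverse with factor $\rho$* if there is a map $\xi:\mathbb R^n\to\mathbb R^m$, of class $C^1$ on a dense open set, such that for all $c,c',c''$,

$$\Phi(\xi(c),c)=f^{-1}(c),\qquad \|\Phi(\xi(c'),c)-\Phi(\xi(c''),c)\|\le\rho\|c'-c''\|.$$

In (b), $\xi(c')$ is whatever was stored after solving a previous problem $c'$, and the error on the new problem $c$ is at most $\rho\|c'-c\|$. Neither the memory $m$ nor the cost of computing $\xi$ is limited.

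If all activations are $C^1$, the chain rule expresses the partial derivatives of $\Phi$ in its two arguments as matrices $P(\sigma)$ and $U(\sigma)$, where $\sigma\in\mathbb R^N$ lists the slopes of the neurons. A path through the network meets at most $k$ neurons. Therefore $P$ and $U$ are polynomial maps of degree at most $k$, with coefficients determined by the weights alone. We use the same polynomials for general activations.

**Lemma 1.** *Suppose that $f^{-1}$ is affine, with linear part $X$, on a nonempty open set $\Omega$. In case (a) there is $\sigma$ with*

$$U(\sigma)=(I-P(\sigma))X,\qquad \|BP(\sigma)B^{-1}\|\le\rho.$$

*In case (b) there is $\sigma$ with $\|U(\sigma)-X\|\le\rho$.*

Some care is needed here, because a neuron may sit at a kink at every solution.

**Proof.** In case (a) put $\xi=f^{-1}$. Shrink $\Omega$ so that $\xi$ is $C^1$ on it, and let $\Psi(c',c)=\Phi(\xi(c'),c)$ on $\Omega\times\Omega$. Selecting one $C^1$ piece for each neuron gives finitely many $C^1$ maps $\Psi_i$. The relatively closed sets $\{\Psi=\Psi_i\}$ cover $\Omega\times\Omega$. Their interiors $\mathcal O_i$ thus have dense union, and so the closures $\overline{\mathcal O_i}$ cover $\Omega\times\Omega$.

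One of the finitely many relatively closed sets $\{c\in\Omega:(c,c)\in\overline{\mathcal O_i}\}$ therefore has an interior point $c_0$. Near $c_0$ we have $\Psi_i(c,c)=f^{-1}(c)$. Differentiating gives

$$P(\sigma)\xi'(c_0)+U(\sigma)=X,$$

where $\sigma$ lists the slopes of the selected pieces. The first term is $\partial_{c'}\Psi_i(c_0,c_0)$. The Lipschitz hypothesis bounds $\partial_{c'}\Psi_i$ on $\mathcal O_i$, and by continuity also at $(c_0,c_0)$. In case (b) the bound is $\|P(\sigma)\xi'(c_0)\|\le\rho$. In case (a) it is $\|BP(\sigma)Xe\|\le\rho\|BXe\|$ for all $e$, and $\xi'(c_0)=X$ is nonsingular. $\square$

## 3. Correlation of polynomial maps with sign products

In this section we show that a polynomial map of degree $k$ in few variables is almost uncorrelated with a product containing more than $k$ random sign matrices. This holds even if the variables are chosen after the signs are seen.

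**Lemma 2.** *Let $Z$ be a polynomial map of degree at most $k$ from $\mathbb R^N$ to a Euclidean space. On a finite probability space, let $\Gamma$ be a random unit vector and $\sigma$ a random point with $\|Z(\sigma)\|\le1$. Let $\Gamma'$ be an independent copy of $\Gamma$. Then, for every integer $t\ge1$,*

$$|\mathbb E\langle Z(\sigma),\Gamma\rangle|^4\le e^k(1+N/t)^k\big(\mathbb E\langle\Gamma,\Gamma'\rangle^{2t}\big)^{1/t}. \tag{5}$$

**Proof.** The map $Z^{\otimes t}$ has degree at most $kt$. Its values lie in the span of its coefficients, whose dimension is at most

$$\binom{N+kt}{kt}\le\big(e(1+N/t)\big)^{kt}.$$

Let $\Pi$ be the orthogonal projection onto this span. Then

$$\langle Z(\sigma),\Gamma\rangle^{2t}=\langle Z(\sigma)^{\otimes t},\Pi\Gamma^{\otimes t}\rangle^2\le\|\Pi\Gamma^{\otimes t}\|^2.$$

Put $\Sigma=\mathbb E[\Gamma^{\otimes t}(\Gamma^{\otimes t})^T]$. By the inequalities of Jensen and Cauchy–Schwarz,

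$$|\mathbb E\langle Z(\sigma),\Gamma\rangle|^{4t}\le(\operatorname{tr}\Pi\Sigma)^2\le\operatorname{rank}(\Pi)\operatorname{tr}(\Sigma^2).$$

Finally, $\operatorname{tr}(\Sigma^2)=\mathbb E\langle\Gamma,\Gamma'\rangle^{2t}$. $\square$

Next let $p=Lh$, and divide $\mathbb R^p$ into $L$ blocks of size $h$, indexed modulo $L$. We call $O$ *cyclic* if its block in position $(i,i-1)$ is a matrix $O_i\in SO(h)$ and all its other blocks vanish. Let $S=\operatorname{diag}(S_1,\dots,S_L)$ be a diagonal matrix of independent uniform signs, and put

$$Q=SO.$$

The matrix $Q^\ell$ is orthogonal. Its nonzero blocks are in the positions $(i+\ell,i)$ and equal

$$S_{i+\ell}O_{i+\ell}\cdots S_{i+1}O_{i+1}. \tag{6}$$

For $1\le\ell\le L$ no index is repeated in (6), so $\mathbb E_SQ^\ell=0$. For matrices with $p$ columns we write

$$\langle X,Y\rangle=p^{-1}\operatorname{tr}(X^TY),\qquad\|X\|_{\rm av}=\langle X,X\rangle^{1/2}\le\|X\|.$$

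**Proposition 3.** *Let $1\le k\le j<L$ and $\eta>0$, and put*

$$\gamma=\frac{j+1-k}{jk}. \tag{7}$$

*There is $\epsilon>0$ such that, for every large $h$, some cyclic $O$ has the following property. Let $Z:\mathbb R^N\to\mathbb R^{p\times p}$ be any polynomial map of degree at most $k$ with $N\le\epsilon p^{1+\gamma}$, and let $\sigma_S\in\mathbb R^N$ depend arbitrarily on $S$. Then*

$$|\mathbb E_S\langle Z(\sigma_S),Q^\ell\rangle|\le\eta\max_S\|Z(\sigma_S)\|_{\rm av}\qquad(j<\ell\le L).$$

**Proof.** We use the following concentration inequality [8, Theorem 5.17]. Suppose that $\varphi$ is $\lambda$-Lipschitz on a product of copies of $SO(h)$, for the $\ell^2$-sum of the Frobenius metrics. Then, under Haar measure,

$$\Pr(|\varphi-\mathbb E\varphi|\ge s)\le2\exp\big(-(h-2)s^2/(24\lambda^2)\big). \tag{8}$$

Below, $C$ denotes constants depending only on $L$.

Choose the $O_i$ independently from Haar measure. Let $S'$ be an independent copy of $S$, and put $Q'=S'O$. By (6), $\langle Q^\ell,Q'^\ell\rangle$ is an average of $L$ random variables, each distributed as

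$$\tau=h^{-1}\operatorname{tr}\big(O_1^TS_1\cdots O_\ell^TS_\ell\,S'_\ell O_\ell\cdots S'_1O_1\big).$$

Let $\theta_i=h^{-1}\operatorname{tr}(S_iS_i')$. For $h\ge3$ the mean of $O_i^TS_iS_i'O_i$ over $O_i$ is $\theta_iI$. Integrating over $O_\ell,\dots,O_1$ in this order gives $\mathbb E_O\tau=\theta_1\cdots\theta_\ell$. The $\theta_i$ are independent averages of $h$ uniform signs, so Khintchine's inequality gives

$$\|\theta_1\cdots\theta_\ell\|_{L^{2t}}\le(2t/h)^{\ell/2}.$$

Each $O_i$ occurs twice in $\tau$, and all factors are orthogonal. Hence, for fixed signs, $\tau$ is $2\sqrt{\ell/h}$-Lipschitz. Integrating (8) gives $\|\tau-\mathbb E_O\tau\|_{L^{2t}}\le C\sqrt t/h$. By Minkowski's inequality,

$$\big(\mathbb E_{O,S,S'}\langle Q^\ell,Q'^\ell\rangle^{2t}\big)^{1/t}\le C\big((t/p)^\ell+t/p^2\big).$$

Take $t=\lceil p^{1-1/j}\rceil$. For $j<\ell\le L$ the right side is at most $Cp^{-1-1/j}$. Consequently, some cyclic $O$ satisfies

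$$\sum_{j<\ell\le L}\mathbb E_{S,S'}\langle Q^\ell,Q'^\ell\rangle^{2t}\le L\,(Cp^{-1-1/j})^t.$$

Fix this $O$. By scaling, we may assume that $\max_S\|Z(\sigma_S)\|_{\rm av}=1$. Lemma 2 with $\Gamma=Q^\ell$ yields

$$|\mathbb E_S\langle Z(\sigma_S),Q^\ell\rangle|^4\le C\big(1+N^kp^{-k+k/j}\big)p^{-1-1/j}\le C\Big(p^{-1}+\big(N/p^{1+\gamma}\big)^k\Big).$$

This is at most $\eta^4$ for small $\epsilon$ and large $h$. $\square$

## 4. Optimal contraction of residual units

We now present the lower bound for a single unit.

**Theorem 4.** *Let $W_0$ be a nonsingular matrix satisfying (2), with $r=r(W_0)>0$. Let $1\le k\le j$, $K\ge1$ and $\delta>0$, and let $\gamma$ be given by (7). There exist $\epsilon>0$ and, for infinitely many $n$, an $n\times n$ matrix*

$$W=V(W_0\otimes I)V^T,\qquad V\text{ orthogonal},$$

*such that the following holds for every bias $b$ and every network $\Phi$ of depth $k$ and size at most $\epsilon n^{1+\gamma}$.*

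*(i) If $\Phi$ is a fixed-point inverse of (1) with factor $\rho$, in a norm of condition number at most $K$, then $\rho\ge r^j-\delta$.*

*(ii) If $\Phi$ is a warm-start inverse of (1) with factor $\rho$, then $\rho\ge c_0r^j$, where $c_0>0$ depends only on $W_0$.*

Taking $j=k$ gives $\gamma=1/k^2$. Since $r(W)=r$, algorithm (4) achieves the factor $r^k$ with $kn$ rectifiers, in a norm whose condition number depends only on $W_0$. Theorem 4 shows that improving this factor by any fixed amount requires $\Omega(n^{1+1/k^2})$ neurons, which is quadratically many for one layer. The cases $j>k$ limit the gain from larger networks. Part (ii) shows that memory does not improve the exponential rate.

**Proof.** Fix $\alpha$ attaining $r(W_0)$, and write $T_0=T(\alpha,W_0)$.

*Step 1: a consequence of the optimality of $\alpha$.* We claim that there are orthonormal vectors $v,w$ with $T_0v=rw$.

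Let $T_s=T(\alpha e^s,W_0)$. Direct differentiation gives $dT_s/ds=(I-T_s^2)/2$. For $v$ in $\mathcal V=\ker(T_0^TT_0-r^2I)$, it follows that

$$\frac{d}{ds}\|T_sv\|^2\Big|_{s=0}=(T_0v)^T(v-T_0^2v)=(1-r^2)\,v^TT_0v. \tag{9}$$

Choose unit vectors $v_s$ with $\|T_sv_s\|=\|T_s\|$. Then $\|T_sv_s\|\ge r\ge\|T_0v_s\|$. A limit point of $v_s$ as $s\downarrow0$ is therefore a unit vector of $\mathcal V$ at which (9) is nonnegative. Letting $s\uparrow0$ gives one at which (9) is nonpositive. The quadratic form $v^TT_0v$ is thus not definite on $\mathcal V$, and it vanishes at some unit vector $v\in\mathcal V$. Put $w=T_0v/r$.

*Step 2: the weight matrix.* Take $O$ from Proposition 3, with $L>j$ and $\eta$ to be chosen below. Let $n$ be $p$ times the order of $W_0$. Define isometries $E_\pm:\mathbb R^p\to\mathbb R^n$ by $E_\pm y=(y,\pm y,0)/\sqrt2$. Their ranges are orthogonal, so there is an orthogonal $V$ with

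$$V(v\otimes y)=E_+y,\qquad V(w\otimes y)=E_-Oy\qquad(y\in\mathbb R^p).$$

This defines $W$, and $T=T(\alpha,W)$ satisfies $TE_+=rE_-O$. For a sign matrix $S$ put $\hat S=\operatorname{diag}(S,-S,I)$. Then $\hat SE_-=E_+S$, so $\hat STE_+=rE_+Q$. Therefore

$$(I-\hat ST)^{-1}\hat STE_+=E_+F,\qquad F=\sum_{\ell\ge1}r^\ell Q^\ell. \tag{10}$$

*Step 3: recovering $F$ from the derivatives.* Since $W$ is nonsingular, $Wx+b$ has sign pattern $\hat S$ on a nonempty open set. There $f$ is affine with linear part $J=I+DW$, where $D=(I+\hat S)/2$. With $\Lambda=D+\alpha(I-D)$, we have

$$(I-\hat ST)A=2\big(DM+\alpha(I-D)\big)=2\Lambda J. \tag{11}$$

In particular $J$ is nonsingular, and Lemma 1 applies with $X=J^{-1}$. Define the affine map

$$Y(P,U)=\tfrac12\Big((1+\alpha^{-1})(I-P-U)W^{-1}-\alpha^{-1}U\Big)TE_+,$$

whose coefficients do not depend on $S$.

Suppose that $UJ=I-P$. Then $UD=(I-P-U)W^{-1}$. Also $\Lambda^{-1}\hat S=(1+\alpha^{-1})D-\alpha^{-1}I$. Hence, by (10) and (11),

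$$Y(P,U)=\tfrac12U\Lambda^{-1}\hat STE_+=(I-P)A^{-1}E_+F. \tag{12}$$

*Step 4: proof of (i).* We may assume that $\rho\le1$. Let $H=BA^{-1}E_+$, and scale $B$ so that $\|H\|_{\rm av}=1$. The smallest singular value of $H$ is then at most one, so

$$\|H\|\le K_1:=K\|A\|\|A^{-1}\|.$$

The constant $K_1$ depends only on $K$ and $W_0$.

For each $S$ take $\sigma_S$ from Lemma 1, and put $Y_S=BY(P(\sigma_S),U(\sigma_S))$. By (12), $Y_S-HF=-BP(\sigma_S)B^{-1}HF$. Therefore

$$\|Y_S-HF\|_{\rm av}\le\rho\|HF\|_{\rm av}. \tag{13}$$

In particular $\|H^TY_S\|_{\rm av}\le2K_1/(1-r)$. The map $\sigma\mapsto H^TBY(P(\sigma),U(\sigma))$ has degree at most $k$. For a suitable $\epsilon$, Proposition 3 gives

$$|\mathbb E_S\langle Y_S,HQ^\ell\rangle|\le\eta_1:=\frac{2K_1\eta}{1-r}\qquad(j<\ell\le L).$$

We now work with the inner product $\mathbb E_S\langle\cdot,\cdot\rangle$. The matrices $HQ,\dots,HQ^L$ are orthonormal for it, because

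$$\mathbb E_S\langle HQ^i,HQ^\ell\rangle=p^{-1}\operatorname{tr}\big(H^TH\,\mathbb E_SQ^{\ell-i}\big)=0\qquad(1\le i<\ell\le L).$$

Put

$$s_i=\Big(\sum_{i<\ell\le L}r^{2\ell}\Big)^{1/2},\qquad\omega=\sum_{\ell>L}r^\ell.$$

The norm of $HF$ is at most $s_0+\omega$. Projecting onto $HQ^{j+1},\dots,HQ^L$ shows that the norm of $Y_S-HF$ is at least $s_j-\omega-\sqrt L\,\eta_1$. Thus (13) implies

$$\rho\ge\frac{s_j-\omega-\sqrt L\,\eta_1}{s_0+\omega}.$$

As $L\to\infty$, $(s_j-\omega)/(s_0+\omega)\to r^j$. Choosing $L$ large and then $\eta$ small proves (i).

*Step 5: proof of (ii).* Again assume that $\rho\le1$. Lemma 1 gives $\sigma_S$ with $\|U(\sigma_S)-J^{-1}\|\le\rho$. Let $Z(\sigma)=E_+^TA\,Y(0,U(\sigma))$. By (12), $F=E_+^TA\,Y(0,J^{-1})$, and so

$$\|Z(\sigma_S)-F\|\le C_0\rho,\qquad C_0=\tfrac12\|A\|\big((1+\alpha^{-1})\|W^{-1}\|+\alpha^{-1}\big).$$

The constant $C_0$ depends only on $W_0$, and $\|Z(\sigma_S)\|_{\rm av}\le C_0+1/(1-r)$. The projection argument of Step 4, with $H=I$, gives

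$$C_0\rho\ge s_j-\omega-\sqrt L\,\eta\big(C_0+1/(1-r)\big).$$

For large $L$ and then small $\eta$, the right side is at least $r^{j+1}/2$. This proves (ii) with $c_0=\min(1,r/(2C_0))$. One choice of $L$ and $\eta$ serves for both parts. $\square$

Next we apply the theorem to classes of weights. For a class $\mathcal C$, let $\rho_k(\mathcal C)$ be the infimum of the numbers $\rho$ for which there is a constant $K$ with the following property. In every dimension $n$, every unit with $W\in\mathcal C$ has a fixed-point inverse of depth $k$, size at most $Kn$ and factor $\rho$, in a norm of condition number at most $K$.

Suppose first that $\|W\|\le\lambda$, where $0<\lambda<1$. For $\alpha=\sqrt{1-\lambda^2}$ this says that $\alpha^2\|x\|^2+\|Mx\|^2\le2x^TMx$. By (3),

$$\|T(\alpha,W)\|^2\le\frac{1-\alpha}{1+\alpha}=\frac{\lambda^2}{(1+\alpha)^2}.$$

For $W_0=\operatorname{diag}(\lambda,-\lambda)$, the best parameter is the geometric mean of $1+\lambda$ and $1-\lambda$. This is the same $\alpha$, and equality holds.

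Suppose instead that $M+M^T\ge2\mu I$ and $\|M\|\le\beta$, where $0<\mu<\beta$. Then (3) gives

$$\|T(\beta,W)\|^2\le\frac{\beta-\mu}{\beta+\mu}.$$

If $I+W_0$ is $\beta$ times the plane rotation through $\arccos(\mu/\beta)$, then (3) shows that $\alpha=\beta$ is optimal and that equality holds.

Both upper bounds are known rates of the splitting; see [4]. In both classes $\|A\|\|A^{-1}\|\le1+\|M\|/\alpha$ is bounded. Combining (4) with Theorem 4, we obtain the following.

**Corollary 5.** *For every $k\ge1$, $0<\lambda<1$ and $0<\mu<\beta$,*

$$\rho_k\big(\{\|W\|\le\lambda\}\big)=\Big(\frac{\lambda}{1+\sqrt{1-\lambda^2}}\Big)^k,$$

$$\rho_k\big(\{M+M^T\ge2\mu I,\ \|M\|\le\beta\}\big)=\Big(\frac{\beta-\mu}{\beta+\mu}\Big)^{k/2}.$$

### 4.1. Comparison to [3] and [17]

The step of [3] is $x\mapsto x-(f(x)-c)$. With $R=\begin{bmatrix}I\\M\end{bmatrix}$, the step of [17] is

$$x\mapsto R^\dagger\begin{bmatrix}c-\max(0,Wx+b)\\c-b-\max(0,-Wx-b)\end{bmatrix}=x-(I+M^TM)^{-1}(I+M^T)(f(x)-c).$$

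Take $W=-\lambda I$ with all rectifiers active. The two steps multiply the error by $\lambda$ and by $\lambda/(1+(1-\lambda)^2)$, respectively. As $\lambda\to1$, both need about $(1-\lambda)^{-1}$ steps to reduce it by a factor $e$. By Corollary 5, the optimal depth on the class $\|W\|\le\lambda$ is about $(2(1-\lambda))^{-1/2}$. The possible acceleration is therefore exactly quadratic.

On the second class with $\beta=1$, little improvement is possible. The matrix $RR^\dagger$ is an orthogonal projection, and the map $z\mapsto(\max(0,z),\max(0,-z))$ is nonexpansive [1]. So the step of [17] maps a difference $e$ of iterates to a difference $e'$ with

$$\|Re'\|^2\le\|We\|^2=\|Re\|^2-2e^TMe\le(1-\mu)\|Re\|^2.$$

Since $1-\mu\le\sqrt{(1-\mu)/(1+\mu)}$, the factor achieved by $2k$ steps of [17] is at most $\rho_k$.

## 5. Inverse of deep residual networks

In this section $f=f_d\circ\cdots\circ f_1$, where $f_i(x)=x+\max(0,W_ix+b_i)$. We assume (2) with a margin, namely

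$$\|T_i\|\le r,\qquad T_i=T(1,W_i)=-W_i(2I+W_i)^{-1}, \tag{14}$$

for some $0<r<1$. The matrices $W_i$ may be singular. Put

$$\kappa=\frac1{1-r},\qquad a_\ell=\binom{\ell+d-1}{d-1}r^\ell.$$

### 5.1. The simultaneous inverse algorithm

Let $\xi_i=\frac12|W_ix_{i-1}+b_i|$. Since $(I+W_i/2)^{-1}=I+T_i$, the relation $x_i=f_i(x_{i-1})$ is equivalent to

$$x_{i-1}=(I+T_i)(x_i-\xi_i-b_i/2). \tag{15}$$

Let $\xi(c)=(\xi_1,\dots,\xi_d)$ collect the exact values for the output $x_d=c$. This map is piecewise affine. We update all units at once, as is done for forward evaluation in [13].

1) Let $\xi=\xi(c')$ and $x_d=c$;

2) repeat $k$ times: compute $x_{d-1},\dots,x_0$ from (15), and then replace every $\xi_i$ by $\frac12|W_ix_{i-1}+b_i|$;

3) apply (15) once more and return $x_0$.

Equation (15) is affine, so this is a network of depth $k$ and size $kdn$.

### 5.2. Optimality of the algorithm

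**Theorem 6.** *Fix $d,k\ge1$ and $0<r<1$.*

*(i) For every stack satisfying (14), the algorithm above is a warm-start inverse with factor $(1+r)^d\sum_{\ell>k}a_\ell$.*

*(ii) For every $\delta>0$ there exist $\epsilon>0$ and, for infinitely many $n$, a stack on $\mathbb R^n$ satisfying (14), such that every warm-start inverse of depth $k$ and size at most $\epsilon n^{1+1/k^2}$ has factor*

$$\rho\ge\frac{a_{k+1}}{1-r^2}-\delta.$$

For $\ell\ge2d\kappa$ we have $a_{\ell+1}/a_\ell\le1-1/(2\kappa)$. Hence, for $k\ge2d\kappa$ and apart from $\delta$, the two bounds differ by a factor of at most $2^{d+2}$. Both have order $k^{d-1}r^k$, so the polynomial factor caused by stacking cannot be removed in this model.

**Proof.** (i) The state $\xi(c)$ is stationary and returns $f^{-1}(c)$, so only the Lipschitz bound needs proof. Put $y_i=x_i-\xi_i-b_i/2$. Then $x_{i-1}=(I+T_i)y_i$, and the updated value of $\xi_i$ is $|b_i/2-T_iy_i|$. These two maps of $y_i$ have Lipschitz constants at most $1+r$ and $r$. Let

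$$g(\zeta)=\frac{1+r}{1-r\zeta},\qquad\text{so that}\qquad g(\zeta)^d=(1+r)^d\sum_{\ell\ge0}a_\ell\zeta^\ell.$$

We measure all differences in units of $\|c'-c''\|$. The exact solutions for $c'$ and $c''$ satisfy $\|\Delta y_i\|\le\|\Delta x_i\|+r\|\Delta y_i\|$. By downward induction on $i$, the two initial values of $\xi_i$ therefore differ by at most

$$q_i=\frac r{1-r}\,g(1)^{d-i}.$$

Now run the algorithm from both states with the same $c$. Let $e_{i,t}$ and $u_{i,t}$ be the norms of the differences in $x_i$ and $y_i$ after $t$ updates. Then $e_{d,t}=0$ and

$$u_{i,0}\le e_{i,0}+q_i,\qquad u_{i,t}\le e_{i,t}+ru_{i,t-1},\qquad e_{i-1,t}\le(1+r)u_{i,t}.$$

The series $e_i(\zeta)=\sum_te_{i,t}\zeta^t$ thus satisfy $e_{i-1}\le g\,(e_i+q_i)$ coefficientwise. Hence, again coefficientwise,

$$e_0(\zeta)\le\sum_{i=1}^dq_i\,g(\zeta)^i=\frac{g(1)^d-g(\zeta)^d}{1-\zeta}.$$

The equality uses $g(1)-g(\zeta)=g(\zeta)\,r(1-\zeta)/(1-r)$. The coefficient of $\zeta^k$ on the right is the stated factor.

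(ii) Choose $r'\in(0,r)$ close to $r$, and define $a'_\ell$ as $a_\ell$ with $r'$ in place of $r$. Choose $\nu$ so large that

$$s=\sum_{0\le i<\nu}r'^{\,2i}\qquad\text{satisfies}\qquad a'_{k+1}s\ge\frac{a_{k+1}}{1-r^2}-\frac\delta2.$$

Take $O$ from Proposition 3 with $j=k$, where $L>k+2\nu$ and $\eta$ are chosen below. Put

$$\bar W=-2r'O(I+r'O)^{-1},\qquad\text{so that}\qquad T(1,\bar W)=r'O.$$

Let $n=(d+1)p$, write $x=(z,z_1,\dots,z_d)$, and define

$$W_ix=(\bar Wz+\epsilon_1z_i,\,0,\dots,0),\qquad b_i=0.$$

By continuity, (14) holds for small $\epsilon_1>0$.

Every unit leaves $z_1,\dots,z_d$ unchanged. Given $S$, we can choose these vectors successively so that, in every unit, the first $p$ pre-activations are nonzero and have sign pattern $S$. Near such an input, $f$ is affine and its linear part is block triangular. The leading $p\times p$ block of the linear part of $f^{-1}$ is $J^{-d}$, where $J=I+\frac12(I+S)\bar W$. The identity (11), with $\alpha=1$, gives

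$$J^{-1}=(I+r'O)(I-r'Q)^{-1}.$$

Expand $J^{-d}$ as a sum of words in the letters $O$ and $Q$. The word $Q^\ell$ has coefficient $a'_\ell$. All coefficients are nonnegative and independent of $L$ and $p$, and they have a finite sum. So the words of length at least $L$ have total coefficient $\omega_L$, where $\omega_L\to0$ as $L\to\infty$.

Let $1\le\ell<L$, and consider a word of length less than $L$ other than $Q^\ell$. If its length differs from $\ell$, it occupies a different block diagonal and is orthogonal to $Q^\ell$. If its length is $\ell$, each of its blocks is obtained from (6) by deleting at least one sign matrix. The corresponding term of its inner product with $Q^\ell$ is linear in that sign matrix, and has mean zero. Consequently

$$\mathbb E_S\langle J^{-d},Q^\ell\rangle\ge a'_\ell-\omega_L. \tag{16}$$

Consider a warm-start inverse with factor $\rho$. We may assume that $\rho\le a_{k+1}/(1-r^2)$. Let $Z(\sigma)$ be the leading block of $U(\sigma)$. By Lemma 1 there are points $\sigma_S$ such that $X_S=J^{-d}-Z(\sigma_S)$ has norm at most $\rho$. In particular,

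$$\|Z(\sigma_S)\|\le C_1:=g(1)^d+a_{k+1}/(1-r^2).$$

Choose $L$ and then $\eta$ so that $\omega_L+C_1\eta\le\delta/(2\nu^2)$. For a suitable $\epsilon$, Proposition 3 and (16) give

$$\mathbb E_S\langle X_S,Q^\ell\rangle\ge a'_\ell-\frac{\delta}{2\nu^2}\qquad(k<\ell<L).$$

Finally, let $G=\sum_{0\le i<\nu}r'^{\,i}Q^i$. Its terms occupy different block diagonals, so $\|G\|_{\rm av}^2=s$. By the Cauchy–Schwarz inequality,

$$\langle X_S,Q^{k+1}G^2\rangle\le\|X_S\|\,\|G\|_{\rm av}^2\le\rho s.$$

Taking expectations and using $a'_{k+1+i}\ge r'^{\,i}a'_{k+1}$, we obtain

$$\rho s\ge\sum_{0\le i,i'<\nu}r'^{\,i+i'}a'_{k+1+i+i'}-\frac\delta2\ge a'_{k+1}s^2-\frac\delta2.$$

Since $s\ge1$, the claim follows. $\square$

Let $k^*(r,d)$ be the least depth at which all stacks satisfying (14) have warm-start inverses with factor $\frac12$ and size $O(n)$, where the implied constant may depend on $r$ and $d$. Fix $\vartheta>0$, take $k=\lfloor\vartheta\kappa\log\kappa\rfloor$, and let $r\to1$. Then both $a_{k+1}/(1-r^2)$ and the factor in Theorem 6(i) equal $\kappa^{d-\vartheta+o(1)}$. This proves the following.

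**Corollary 7.** *For fixed $d$ and $r\to1$, we have $k^*(r,d)=(d+o(1))\,\kappa\log\kappa$.*

For comparison, suppose that the same updates are applied to one unit after another, with $k_i$ updates for unit $i$. Take scalar units with $T_i=r$ and all rectifiers active. Unit $i$ then transmits a small change of its target with gain $g(1)(1-r^{k_i+1})$, whereas the exact gain is $g(1)$. The factor is therefore at least

$$g(1)^d\Big(1-\prod_{i=1}^d(1-r^{k_i+1})\Big)\ge g(1)^d\max_i r^{k_i+1}.$$

To reach $\frac12$, every $k_i$ must be at least $(d-o(1))\kappa\log\kappa$. The total depth is then, asymptotically, at least $d$ times the optimum.

## 6. Conclusion

For inverse algorithms of fixed depth and near-linear size, we have determined the best worst-case contraction factor of a residual unit in well-conditioned Euclidean norms. We have also found the optimal warm-start depth of a stack of units to leading order. Within this model, full knowledge of the weights and a free choice of activations give no advantage over the modulus algorithm on a single unit.

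The lower bounds count successive nonlinear layers, not arithmetic operations, and they rely on a Lipschitz guarantee. The hard weights are obtained probabilistically and are not convolutions with small kernels. It remains open whether the size threshold $n^{1+1/k^2}$ can be raised to $n^{2-o(1)}$ for every fixed $k$, and what the optimal factor is for the $3\times3$ depthwise convolutions used in [17].
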